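# On the facet coefficients of the star forest polytope beyond trees and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A star forest of a graph $G$ is an edge set whose components are stars, and $SFP(G)$ is the convex hull of the incidence vectors of the star forests. Aider, Aoudia, Baïou, Mahjoub and Nguyen [*RAIRO-Oper. Res.* **53** (2019) 1763–1773] described $SFP(G)$ with coefficients at most 1 when $G$ is a tree, and at most 2 when $G$ is a cycle. We determine how fast the coefficients grow when edges are added to a tree. For large $n$ and every $1\le k\le\binom{n-1}{2}$, the largest facet coefficient, over the connected graphs with $n$ nodes and $n-1+k$ edges, is $n^{\Theta(k)}$. First, we give explicit facets for cacti with $k$ cycles, with coefficients of order $n^k$ for fixed $k$. In particular, the coefficients are unbounded for a tree plus one edge, and they can be exponential for cacti. Then, we prove the lower bound for large $k$ by means of Hadamard matrices. Finally, we prove the upper bound $n^{O(k)}$, which is polynomial for fixed $k$. We also deduce lower bounds on the Chvátal rank of formulations with small coefficients.

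**Keywords.** Polyhedral combinatorics, star forest, facet, cyclomatic number, Chvátal rank.

**Mathematics Subject Classification.** 90C27, 90C57, 52B12.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m$ edges. A *star forest* is a set $F\subseteq E$ whose components are stars. Equivalently, $F$ contains no triangle and no *3-path* (path with three edges). The *star forest polytope* $SFP(G)\subset\mathbb R^E$ is the convex hull of the incidence vectors of the star forests. It is full dimensional, so each facet is defined by a unique inequality $w^tx\le b$ in which the entries of $w$ are relatively prime integers. Let $\mu(G)$ be the largest $|w_e|$ occurring in these inequalities. Let $\mu(n,k)$ be the maximum of $\mu(G)$ over the connected graphs with $n$ nodes and $n-1+k$ edges, that is, with *cyclomatic number* $k$.

The maximum weight star forest problem was introduced by Nguyen *et al.* [12], who showed that it is NP-hard and solved it on trees. Nguyen [13] solved it in linear time on cacti. The polytope was studied by Aoudia *et al.* [3] and by Aider *et al.* [1]. In [1], it is shown that the nonnegativity and M-tree inequalities describe $SFP(G)$ when $G$ is a tree, so that $\mu(n,0)=1$. The same paper describes $SFP(G)$ with coefficients at most 2 when $G$ is a cycle, and proposes cacti as the next case.

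Large coefficients are known for other polytopes. They occur for the dominating set polytope of cacti (see [6, 9]). For a 0/1-polytope of dimension $m$, Hadamard's inequality bounds the coefficients by $m^{O(m)}$, and by a construction of Alon and Vũ [2] some 0/1-polytopes reach $m^{\Omega(m)}$ (see [14]). For $SFP(G)$, we know of no published family of facets with unbounded coefficients. Nor do we know of a general upper bound better than Hadamard's, which gives only $\mu(n,k)\le n^{O(n+k)}$.

In this paper, we find the order of $\log\mu(n,k)$ over the whole range of $k$.

**Theorem 1.1.** *There are constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and $1\le k\le\binom{n-1}{2}$,*
$$n^{ck}\le\mu(n,k)\le n^{Ck}.$$

The lower bound limits the extensions of [1]. Bounded coefficients do not suffice for a tree plus one edge, and polynomially bounded coefficients do not suffice for cacti. For $K_n$, Hadamard's bound is attained up to a constant factor in the exponent. The upper bound shows that our examples are optimal in the same sense for every $k$.

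The paper is organized as follows. Section 2 collects basic properties. Section 3 constructs facets for cacti. Section 4 completes the lower bound and applies it to the Chvátal rank. Section 5 proves the upper bound.

We end this section with some notation. For a vector $w$ and a set $F$ of indices, $w(F)=\sum_{e\in F}w_e$. A star forest $F$ is *tight* for $w^tx\le b$ if $w(F)=b$. The symbol $[P]$ is 1 if the statement $P$ holds and 0 otherwise. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Basic properties of $SFP(G)$

We use the following part of the results of Aider *et al.*

**Theorem 2.1** ([1], Theorems 2.2, 2.3 and 3.5). *$SFP(G)$ is full dimensional. Every facet-defining inequality $w^tx\le b$ other than a nonnegativity inequality has $w\ge0$. If $G$ is a tree, then $w$ can be taken to be a 0/1 vector.*

Full dimensionality gives the usual test for facets.

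**Remark 2.2.** A valid inequality $w^tx\le b$, with $w\neq0$ and at least one tight star forest, defines a facet if and only if every $w'\in\mathbb R^E$ that is constant on the tight star forests is a multiple of $w$.

**Lemma 2.3.** *If $H$ is a subgraph of $G$, then $\mu(H)\le\mu(G)$.*

*Proof.* $SFP(H)$ is a face of $SFP(G)$. Hence any facet of $SFP(H)$ lies in a facet of $SFP(G)$ that does not contain $SFP(H)$. The coefficient vector of the latter, restricted to $E(H)$, is a nonzero integer multiple of that of the former. □

Consequently, for $k\le\binom{n-1}2$, every graph $H$ with at most $n$ nodes and cyclomatic number at most $k$ satisfies $\mu(H)\le\mu(n,k)$.

## 3. Facets with large coefficients in cacti

### 3.1. A tree plus one edge

Let $r\ge4$ be even. The graph $G_r$ consists of

- a path $v_0v_1\cdots v_r$, with edges $e_i=v_{i-1}v_i$,
- the edge $e_0=v_0v_{r-1}$,
- a pendant edge $f_i$ at $v_i$, for $2\le i\le r$.

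It has $2r$ nodes and one cycle. Put
$$\ell_0=0,\qquad \ell_i=i-1\ \ (1\le i\le r-2),\qquad \ell_{r-1}=r-3,\qquad \ell_r=r-2,$$
and consider the inequality
$$x_{e_0}+\sum_{i=1}^r(\ell_{i-1}+1)\,x_{e_i}+\sum_{i=2}^r\ell_i\,x_{f_i}\ \le\ \sum_{i=2}^r\ell_i+\frac r2. \tag{3.1}$$
Its coefficients take all the values $1,\dots,r-2$. It comes from a lifted odd cycle inequality, of the kind used for facility location polytopes (see [5, 6]). The pendant edges allow the two directions of an edge to receive different weights.

**Theorem 3.1.** *Inequality (3.1) defines a facet of $SFP(G_r)$. Each of the edges $f_2$ and $f_r$ is a component of some tight star forest.*

*Proof.* Write (3.1) as $w^tx\le b$. Let $a_0=(v_0,v_{r-1})$ and $a_i=(v_{i-1},v_i)$ for $i\ge1$, and let $\bar a_i$ be the reverse of the arc $a_i$. The *gain* of an arc $(v_i,v_j)$ is $g(v_i,v_j)=w_{v_iv_j}-\ell_i$. The arcs $a_0,\dots,a_r,\bar a_1,\bar a_{r-1}$ have gain 1. The arc $\bar a_0$ has gain $4-r\le0$, and all other arcs have gain 0. Two arcs *conflict* if they have the same tail, or if the tail of one is the head of the other.

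We first prove validity. Given a star forest $F$, choose a center in each star and direct each $e_i\in F$ towards its center. This gives a conflict-free set $S$ of arcs, and $f_i\notin F$ whenever $v_i$ is a tail. Hence $w(F)\le\sum_i\ell_i+g(S)$. Arrange the arcs of gain 1 in the cyclic sequence of $r+1$ groups
$$\{a_0\},\ \{a_1,\bar a_1\},\ \{a_2\},\ \dots,\ \{a_{r-1}\},\ \{a_r,\bar a_{r-1}\}.$$
Two arcs in the same group or in consecutive groups conflict. Thus $g(S)\le r/2$, and (3.1) is valid.

Conversely, let $S$ be conflict-free. The edges underlying $S$, together with the edges $f_i$ for which $v_i$ is not a tail, form a star forest $F(S)$. It is tight when $g(S)=r/2$.

Let $w'$ be constant on the tight star forests. Put $\ell'_0=\ell'_1=0$ and $\ell'_i=w'_{f_i}$ for $i\ge2$, and define the gains $g'$ accordingly. Then $w'(F(S))=\sum_i\ell'_i+g'(S)$. With indices modulo $r+1$, the sets
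$$S_i=\{a_{i+2},a_{i+4},\dots,a_{i+r}\}$$
are conflict-free and have gain $r/2$. We make three comparisons.

- $S_{i+2}$ arises from $S_i$ by replacing $a_{i+2}$ with $a_{i+1}$. Hence all the $g'(a_i)$ have a common value $\lambda$.
- For $2\le i\le r$ with $i\ne r-1$, the set $S_i\cup\{\bar a_i\}$ is conflict-free. Hence $g'(\bar a_i)=0$.
- The set $(S_0\setminus\{a_r\})\cup\{\bar a_{r-1}\}$ is conflict-free. Hence $g'(\bar a_{r-1})=\lambda$.

It follows that $\ell'_i-\ell'_{i-1}=g'(a_i)-g'(\bar a_i)=\lambda(\ell_i-\ell_{i-1})$ for $2\le i\le r$. So $\ell'=\lambda\ell$, and then $w'=\lambda w$. By Remark 2.2, (3.1) defines a facet.

Finally, $f_2$ is a component of $F(S_2)$, and $f_r$ is a component of $F(S_r)$. □

### 3.2. Joining two facets by a bridge

**Lemma 3.2.** *Let $H_1,H_2$ be disjoint graphs. For $i=1,2$, let $w_i^tx\le b_i$ define a facet of $SFP(H_i)$, and let $u_iu_i'$ be an edge, with $u_i'$ of degree one in $H_i$, that is a component of a tight star forest $F_i$. Suppose that both edges have the same coefficient $a>0$. Then*
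$$w_1^tx+w_2^tx+a\,x_{u_1u_2}\le b_1+b_2$$
*defines a facet for the graph obtained from $H_1\cup H_2$ by adding the edge $u_1u_2$.*

*Proof.* The inequality clearly holds for star forests that avoid $u_1u_2$. If a star forest contains $u_1u_2$, then some end $u_i$ has degree one in it. Replacing $u_1u_2$ with $u_iu'_i$ gives a star forest of the same weight. This proves validity.

Let $w'$ be constant on the tight star forests. The union of a tight star forest of $H_1$ and one of $H_2$ is tight. So $w'$ equals $\lambda_iw_i$ on $H_i$, for some $\lambda_1,\lambda_2$. In $F_1\cup F_2$, either of the edges $u_iu'_i$ may be replaced with $u_1u_2$. Hence $\lambda_1a=w'_{u_1u_2}=\lambda_2a$, and Remark 2.2 applies. □

Starting from the inequalities $x_e\le1$, this operation generates the M-tree inequalities of [1]. Starting from (3.1), it multiplies the coefficients.

**Theorem 3.3.** *For every even $r\ge4$ and every $k\ge1$, there is a bipartite cactus $G_{r,k}$, with $2rk$ nodes, $k$ cycles and maximum degree 4, such that $\mu(G_{r,k})\ge(r-2)^k$.*

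*Proof.* Take $k$ copies of $G_r$, and multiply (3.1) by $(r-2)^{j-1}$ on the $j$th copy. The edge $f_r$ of copy $j$ and the edge $f_2$ of copy $j+1$ then have the same coefficient. Join the node $v_r$ of copy $j$ to the node $v_2$ of copy $j+1$, for $j=1,\dots,k-1$ in turn.

After each step, the edge $f_r$ of the last copy is still a component of a tight star forest. So Lemma 3.2 applies at every step. The resulting facet has integer coefficients, among them 1 and $(r-2)^k$. □

For $r=6$, this gives cacti with $n$ nodes and $\mu\ge2^{n/6}$.

## 4. The lower bound for graphs with many cycles

Theorem 3.3 gives only $2^{\Omega(n)}$ when $k\ge n$. To go further, we encode a Boolean circuit in a face of $SFP(G)$, in the spirit of the universality theorem of Billera and Sarangarajan [7]. Hadamard matrices were used to force large weights by Håstad [10] and by Alon and Vũ [2]. Here the number of nodes and the number of edges must be controlled separately, so we use one small circuit many times.

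### 4.1. Circuits and faces of $SFP(G)$

Consider a bipartite graph between *clients* and *facilities*, in which some edges are declared *rigid*. An *assignment* opens some facilities and chooses, for each client, one edge to an open facility. A rigid edge must be chosen whenever its facility is open.

Let $G$ be obtained by attaching a path $vv'v''$ to each facility $v$. With an assignment we associate the star forest made of the chosen edges, all the edges $vv'$, and the edges $v'v''$ of the closed facilities.

**Lemma 4.1.** *The star forests associated with the assignments are the vertices of a face of $SFP(G)$.*

*Proof.* Consider the face where $x_{vv'}=1$ for all facilities $v$. On this face, $\sum_vx_{uv}\le1$ holds for each client $u$, and $x_{uv}+x_{v'v''}\le1$ holds for each edge $uv$ of the bipartite graph, since a violation creates a 3-path. Set the first inequality to equality for all clients, and the second for all rigid edges. □

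A client whose edges are all rigid forces exactly one of its neighbors to be open. Such clients can simulate any Boolean circuit whose gates have two inputs. For each input or gate $g$, create facilities $g,\bar g$ and a client joined to both. For each gate $g=f(a,b)$, create also four facilities $m_{ij}$, $i,j\in\{0,1\}$, and four clients with neighborhoods
$$\{m_{00},m_{01},m_{10},m_{11}\},\quad\{m_{10},m_{11},\bar a\},\quad\{m_{01},m_{11},\bar b\},\quad\{m_{ij}:f(i,j)=1\}\cup\{\bar g\}.$$
There is exactly one assignment for each value of the inputs, and it opens $g$ if and only if $g$ has value 1. Each gate contributes $O(1)$ nodes and edges to $G$. The variables of these edges are functions of the two inputs of the gate.

### 4.2. The construction

**Theorem 4.2.** *There is a constant $c_0$ such that, for all powers of two $d,t$ with $4\le t\le d$, some graph $G$ with at most $c_0d$ nodes and $c_0dt$ edges has $\mu(G)\ge d^{\,d(t-2)}$.*

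*Proof.* **A linear system.** Let $H_{il}=(-1)^{\langle i,l\rangle}$ for $0\le i,l<d$, where $\langle i,l\rangle$ is the inner product modulo 2 of the binary expansions. Then $H^2=dI$. Let $U$ consist of symbols $\xi_i^\pm$ ($0\le i\le d$) and $\eta_i^\pm$ ($0\le i<d$). Let $\mathcal R$ consist of all pairs $\{\xi_i^+,\xi_i^-\}$ and $\{\eta_i^+,\eta_i^-\}$, and of the sets
$$\{\eta_i^-\}\cup\{\xi_l^{H_{il}}:0\le l<d\},\qquad\{\xi_{i+1}^-\}\cup\{\eta_l^{H_{il}}:0\le l<d\}\qquad(0\le i<d).$$

For $a\in\mathbb R^U$, write $\xi_i=a(\xi_i^+)$ and $\eta_i=a(\eta_i^+)$. The equations $a(R)=0$, $R\in\mathcal R$, say that opposite symbols have opposite values, that $\eta=H(\xi_0,\dots,\xi_{d-1})$, and that
$$(\xi_1,\dots,\xi_d)=H\eta=d\,(\xi_0,\dots,\xi_{d-1}).$$
Put $A=\xi_0^+$, $B=\xi_d^+$ and $K=d^d$. The solutions are the multiples of one vector $a^*$, with $a^*(A)=1$ and $a^*(B)=K$.

**The circuit.** Some circuit with $O(d)$ gates maps its input $\omega$ to the incidence vector of a set $R(\omega)$, where $R(\omega)$ ranges over $\mathcal R\cup\{\emptyset,\{A\}\}$. Indeed, let $\omega$ consist of the binary digits of $i$ and of three bits selecting the kind of set. All the bits $[i=l]$ and $\langle i,l\rangle$, $0\le l<d$, are computed with $O(d)$ gates by extending the prefixes of $l$ one digit at a time. Each output depends only on the three selecting bits and on at most three of the computed bits.

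Take the binary digits of a number $j\in\{0,\dots,t-1\}$ as further inputs, and write $\bar\jmath=j\bmod2$. Let $\pi_j$ be the permutation of $U$ that exchanges $A$ and $B$ if $j$ is odd, and is the identity if $j$ is even. With $O(1)$ more gates we obtain the bits
$$z_u=[u\in\pi_j(R(\omega))],\qquad u\in U.$$
All gates so far depend only on $(\omega,\bar\jmath)$.

For $u\in U$, define a partition $\Pi_u$ of $\{0,\dots,t-1\}$. It consists of singletons if $u\neq A,B$, and
$$\Pi_A=\{\{0,1\},\{2\},\{3,4\},\{5,6\},\dots,\{t-1\}\},\qquad\Pi_B=\{\{0,1\},\{2,3\},\dots,\{t-2,t-1\}\}.$$
Add $O(t)$ gates, depending only on $j$, that compute $s_J=[j\in J]$ for all parts $J$ of these partitions.

**The graph.** Simulate this circuit as in Section 4.1. For each $u\in U$, add a client with a rigid edge to $\bar z_u$ and with a non-rigid edge $e_{u,J}$ to $s_J$ for each $J\in\Pi_u$. The resulting graph $G$ has $O(d)$ nodes and $O(dt)$ edges. The face of Lemma 4.1 has one vertex $F(\omega,j)$ for each input. This star forest contains $e_{u,J}$ if and only if $z_u=1$ and $j\in J$.

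**The facet.** Put $\lambda_0=\lambda_1=0$ and $\lambda_j=K^{j-2}$ for $j\ge2$. The number $\lambda_ja^*(\pi_j(u))$ depends only on $u$ and on the part $J\in\Pi_u$ containing $j$. Give this weight to $e_{u,J}$, and weight 0 to all other edges. Then $F(\omega,j)$ has weight $\lambda_ja^*(R(\omega))\ge0$. This weight is positive exactly when $j\ge2$ and $R(\omega)=\{A\}$.

So the star forests $F(\omega,j)$ of weight zero are the vertices of a face of $SFP(G)$. Fix $\omega^*$ with $R(\omega^*)=\{A\}$. Some facet, defined by $w^tx\le b$ with relatively prime integer coefficients, contains this face but not $F(\omega^*,2)$.

Let $w_{u,j}$ be the coefficient of $e_{u,J}$, where $j\in J\in\Pi_u$. For suitable functions $h_1,h_2$,
$$w(F(\omega,j))=h_1(\omega,\bar\jmath)+h_2(j)+\sum_{u\in R(\omega)}w_{\pi_j(u),j}.$$
Every $F(\omega,\bar\jmath)$ is tight, and so is $F(\omega,j)$ when $R(\omega)=\emptyset$. Hence $h_2(j)=h_2(\bar\jmath)$, and
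$$w(F(\omega,j))-b=a_j(R(\omega)),\qquad\text{where } a_j(u)=w_{\pi_j(u),j}-w_{\pi_j(u),\bar\jmath}.$$

Thus $a_j(R)=0$ for all $R\in\mathcal R$, which gives $a_j(B)=Ka_j(A)$. Moreover, $a_2(A)$ is a nonzero integer. By the choice of $\Pi_A$ and $\Pi_B$, we have $a_{j+1}(A)=a_j(B)$ for $2\le j\le t-2$. Therefore $|a_{t-1}(B)|\ge K^{t-2}$. This number is a difference of two entries of $w$, and by Theorem 2.1 these do not have opposite signs. So $\mu(G)\ge K^{t-2}$. □

*Proof of the lower bound in Theorem 1.1.* Let $n$ be large. If $k\le\sqrt n$, take $r=2\lfloor n/(4k)\rfloor$. Theorem 3.3 and Lemma 2.3 give
$$\mu(n,k)\ge\Big(\frac n{2k}-4\Big)^k\ge n^{k/3}.$$

If $k>\sqrt n$, let $d$ be the largest power of two with $4c_0d\le\min(n,k)$. Let $t$ be the largest power of two with $t\le\min(d,k/(c_0d))$. Then $4\le t\le d$, and the graph of Theorem 4.2 has at most $n$ nodes and $k$ edges. Since $k\le n^2$, we have $dt\ge\frac12\min(d^2,k/c_0)=\Omega(k)$. Also $\log d=\Omega(\log n)$. Hence $\mu(n,k)\ge d^{\,dt/2}=n^{\Omega(k)}$. □

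### 4.3. Chvátal rank

The following use of large coefficients is known; see Bogart *et al.* [8, Section 5].

**Proposition 4.3.** *Let $G$ have $m\ge2$ edges. Let $Ax\le b$ be an integer system whose integer solutions are the incidence vectors of the star forests of $G$. If the entries of $A$ are at most $\Lambda$ in absolute value, then the Chvátal rank of the system is at least $\log(\mu(G)/\Lambda)/\log m$.*

*Proof.* The Chvátal closure is described by the inequalities $y^tAx\le\lfloor y^tb\rfloor$ in which $y^tA$ is integer, $0\le y\le1$, and, by Carathéodory's theorem, $y$ has at most $m$ nonzero entries. So after $q$ rounds there is a description with integer coefficients of absolute value at most $m^q\Lambda$. □

**Corollary 4.4.** *Every such system with $\Lambda\le2$ has Chvátal rank*

1. *at least $k$ for the cactus $G_{r,k}$, if $r$ is large enough in terms of $k$;*
2. *$\Omega(n/\log n)$ for the cactus $G_{6,k}$, where $n=12k$;*
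3. *$\Omega(n^2)$ for $K_n$, if $n$ is large.*

This applies to the integer programming formulation of [1], even after all the facet-defining inequalities of all the trees and cycles of $G$ have been added.

## 5. The upper bound

Throughout this section, $G$ is connected, with $n$ nodes and cyclomatic number $k\ge1$. We fix a facet-defining inequality $w^tx\le b$, where $w\ge0$ has relatively prime integer entries. We look for a nonzero integer vector $w'$, with entries $n^{O(k)}$, that is constant on the tight star forests. By Remark 2.2, such a vector is an integer multiple of $w$.

We obtain $w'$ from a linear system whose matrix, apart from $O(k)$ rows and columns, has at most two nonzero entries in each column.

### 5.1. Reduction to the core

The *core* of $G$ is obtained by repeatedly deleting nodes of degree one. Suppose that $w$ vanishes on the core. Then $w$ is supported on a spanning tree $T$, and $F\cap T$ is tight whenever $F$ is. By Remark 2.2, $w$ defines a facet of $SFP(T)$, so it is a 0/1 vector. We therefore assume that $w$ does not vanish on the core.

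Each core node $v$ is the root of a hanging tree $T_v$, possibly without edges. Let $\mathcal F_0,\mathcal F_1,\mathcal F_2$ be the families of maximum weight star forests of $T_v$ among, respectively,

- those in which $v$ is isolated,
- those in which every neighbor of $v$ has degree one,
- all star forests.

Let $f_0\le f_1\le f_2$ be their weights, and put $\alpha_v=f_1-f_0$ and $\beta_v=f_2-f_0$.

A *configuration* is a star forest $F$ of the core, with a center chosen in each star that has an edge. Its *value* is
$$w(F)+\sum_{v\text{ center}}\alpha_v+\sum_{v\text{ isolated}}\beta_v.$$
Up to a constant, this is the largest weight of an extension to $G$ with these centers. Hence every tight star forest consists of an optimal configuration and, in each $T_v$, a member of $\mathcal F_0$, $\mathcal F_1$ or $\mathcal F_2$, according as $v$ is a leaf, a center or isolated in the configuration.

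A triple $(w',\alpha',\beta')$, indexed by the edges and nodes of the core, is *admissible* if

**(a)** $\alpha'_v=0$ whenever $\alpha_v=0$, and $\alpha'_v=\beta'_v$ whenever $\alpha_v=\beta_v$;

**(b)** all configurations that are optimal for $(w,\alpha,\beta)$ have the same value under $(w',\alpha',\beta')$.

**Lemma 5.1.** *If some nonzero admissible integer triple has entries at most $M$ in absolute value, then $\|w\|_\infty\le4M$.*

*Proof.* Fix a core node $v$. Attach to $T_v$ a path $vv'v''$, with weight $\beta_v$ on $vv'$ and $\alpha_v$ on $v'v''$. In the new tree, the maximum weight of a star forest is $f_0+\alpha_v+\beta_v$. It is attained by adding $\{vv',v'v''\}$ to any member of $\mathcal F_0$, by adding $vv'$ to any member of $\mathcal F_1$, and by adding $v'v''$ to any member of $\mathcal F_2$.

By Theorem 2.1 and linear programming duality, the weight vector of this tree equals $\sum_\tau\lambda_\tau\tau-\nu$. Here $\lambda_\tau>0$, each $\tau$ is a 0/1 vector that is constant on the optimal star forests, and $\nu\ge0$ vanishes on $vv'$ and $v'v''$. Each $\tau$ is therefore constant on each $\mathcal F_i$, with
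$$\big(\tau(\mathcal F_1)-\tau(\mathcal F_0),\ \tau(\mathcal F_2)-\tau(\mathcal F_0)\big)=(\tau_{v'v''},\tau_{vv'})\in\{0,1\}^2.$$
Call this pair the *type* of $\tau$. Then $(\alpha_v,\beta_v)$ is a positive combination of the types that occur.

If two different nonzero types occur, they form a basis of $\mathbb Z^2$. Otherwise $(\alpha_v,\beta_v)$ is zero, or is a multiple of an occurring type $(1,1)$ or $(0,1)$, and by (a) the same holds for $(\alpha'_v,\beta'_v)$. In all cases, $(\alpha'_v,\beta'_v)$ is an integer combination of at most two occurring types, with multipliers at most $2M$ in absolute value. Define $w'$ on $T_v$ as the corresponding combination of vectors $\tau$.

Doing this for every $v$ extends $w'$ to a nonzero integer vector on $E$ with $\|w'\|_\infty\le4M$. By (b), it is constant on the tight star forests. □

### 5.2. The structure of a long thread

A *branch node* is a node of degree at least 3 in the core. If the core is a cycle, we declare one of its nodes to be a branch node. There are at most $2k$ branch nodes, and they cut the core into at most $3k$ *threads*.

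Consider a thread with edges $e_0,\dots,e_N$, where $e_t=v_tv_{t+1}$, so that its inner nodes are $v_1,\dots,v_N$. Call it *long* if $N\ge6$. In this subsection we fix a long thread. We write $w_t,\alpha_t,\beta_t$ for the values at $e_t$ and $v_t$, and we put
$$\gamma_t=\beta_t-\alpha_t,\qquad\delta_t=|\alpha_{t+1}-\alpha_t|.$$

Form a digraph on the *positions* $0,\dots,N$, with an arc $(s,t)$ whenever $1\le t-s\le3$, and with lengths
$$L(t-1,t)=\beta_t,\quad L(t-1,t+1)=w_t+\max(\alpha_t,\alpha_{t+1}),\quad L(t-2,t+1)=w_{t-1}+w_t+\alpha_t. \tag{5.1}$$
Thus $L(s,t)$ is the best value of a star on $v_{s+1},\dots,v_t$. A configuration omits at least one of any three consecutive edges. In an optimal configuration, the positions of the omitted edges therefore form a longest path from some $i\in\{0,1,2\}$ to one of the last three positions. Moreover, each two-node star between these positions has its center at an end maximizing $\alpha$.

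For $t\ge2$, let $z_t=(z_t^0,z_t^1,z_t^2)$, where $z_t^i$ is the length of a longest path from $i$ to $t$. The forms $\rho_{ij}(y)=y^i-y^j$ with $i\neq j$ will be called *roots*. Put $\kappa_{ii}=0$ and
$$\kappa_{ij}=\min_{N-2\le t\le N}\rho_{ij}(z_t),\qquad y_t^i=\max_j\,(z_t^j+\kappa_{ij}).$$
In the rest of this subsection, "position" and "arc" refer only to the positions $2,\dots,N$.

**Lemma 5.2.**

(i) *For every arc, $y_t^i-y_s^i\ge L(s,t)$. Equality holds if the arc lies on a longest path from $i$ to one of the last three positions. For all $i$ and all $t\ge5$, equality holds for some arc entering $t$.*

(ii) *For every position, $\rho_{ij}(y_t)\ge\kappa_{ij}$. For each pair $i\ne j$, equality holds at one or more of any three consecutive positions.*

*Proof.* We have $z^i_t\ge z^i_s+L(s,t)$ for every arc, and $z_t^i=\max_s(z^i_s+L(s,t))$ for $t\ge5$. Both properties pass to $y$. Also $y_t\ge z_t$, with equality at the last three positions. So if $s$ lies on a longest path from $i$ to such a position $j$, then $y_j^i-y_s^i\le z_j^i-z_s^i$. The right side is the length of the path from $s$ on, which forces equality on its arcs. This proves (i).

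The inequality in (ii) follows from $\kappa_{il}\ge\kappa_{ij}+\kappa_{jl}$. If it were strict at three consecutive positions, the recursion would make it strict at all later positions. This contradicts the definition of $\kappa_{ij}$. □

For an arc $(s,t)$, put
$$D(s,t)=\min_i\,(y_t^i-y_s^i),\qquad\sigma(s,t)=D(s,t)-L(s,t)\ge0,$$
and let $I(s,t)$ be the set of indices attaining the minimum. For $4\le t\le N-1$, put
$$\Delta_t=D(t-2,t)+D(t-1,t+1)-D(t-2,t+1)-D(t-1,t).$$
When (5.1) is substituted, the edge weights cancel, and we get
$$\begin{aligned}&\Delta_t+\sigma(t-2,t+1)+\sigma(t-1,t)+\gamma_t\\&\qquad=\sigma(t-2,t)+\sigma(t-1,t+1)+[\alpha_{t-1}>\alpha_t]\,\delta_{t-1}+[\alpha_{t+1}>\alpha_t]\,\delta_t.\end{aligned}\tag{5.2}$$

Write $p\equiv q$ if $p-q$ is a multiple of $(1,1,1)$. Call $t\in\{4,\dots,N-1\}$ *still* if $y_{t-2}\equiv y_{t+1}$.

A sequence $y'_2,\dots,y'_N$ in $\mathbb R^3$ is *conformal* if, for every arc $(s,t)$, the coordinates of $y'_t-y'_s$ indexed by $I(s,t)$ are equal. We denote their common value by $D'(s,t)$, and define $\Delta'_t$ from $D'$ as above. Conformality and the numbers $\Delta'_t$ depend only on the classes of the $y'_t$ modulo $\equiv$.

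**Lemma 5.3.** *If $t$ is still, then $\Delta_t\le0$. If moreover $\Delta_t=0$, then $\Delta'_t=0$ for every conformal sequence.*

*Proof.* Let $\min(p)$ denote the least coordinate of $p$. If $t$ is still, then
$$\Delta_t=\min(y_t-y_{t-2})+\min(y_{t-2}-y_{t-1})-\min(y_t-y_{t-1})\le0.$$
Since $I(t-2,t+1)=\{0,1,2\}$, a conformal sequence has $y'_{t-2}\equiv y'_{t+1}$. So the same inequality holds for $y+\varepsilon y'$. For small $|\varepsilon|$ it reads $\Delta_t+\varepsilon\Delta'_t\le0$, and $\varepsilon$ may have either sign. □

The next lemma is the main step. A linear form or equation is *bounded* if it has $O(1)$ terms, with integer coefficients of size $O(1)$.

**Lemma 5.4.** *The roots of $y'_2,\dots,y'_N$ can be written as bounded forms in $O(1)$ global unknowns and $O(N)$ local unknowns, subject to $O(1)$ bounded homogeneous equations on the global unknowns alone, so that:*

(i) *every solution gives a conformal sequence, and some solution gives $y$ modulo $\equiv$;*

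(ii) *on the solutions, the $\Delta'_t$ are given by bounded forms, and each local unknown occurs in at most two of the forms $\Delta'_t$ with $t$ not still, each time with coefficient $\pm1$.*

*Proof.* We work in the plane $\mathbb R^3/\!\equiv$. Let $Q$ be the bounded set defined by the six inequalities $\rho_{ij}\ge\kappa_{ij}$ (a polytrope, in the terminology of [11]). By Lemma 5.2(ii), all the $y_t$ lie in $Q$, and each of the six inequalities is tight at one of any three consecutive $y_t$. Note that every root is a combination, with coefficients $0,\pm1$, of any two non-parallel roots. We distinguish two cases.

**Case 1.** *There are $p,q\in Q$ such that each of the six inequalities is tight at $p$ or at $q$.*

Permute the coordinates so that those of $q-p$ are nondecreasing, and put $\varphi=\rho_{10}$ and $\psi=\rho_{21}$. Then $Q$ is the possibly degenerate parallelogram
$$\varphi(p)\le\varphi\le\varphi(q),\qquad\psi(p)\le\psi\le\psi(q).$$
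On $Q$, the root $\varphi+\psi$ is minimized only at $p$ and maximized only at $q$. So any three consecutive $y_t$ include both $p$ and $q$. If $p=q$, we take all the $y'_t$ equal to one point, whose roots $\varphi,\psi$ are the global unknowns. So assume $p\ne q$.

Call $t$ *free* if $y_t\notin\{p,q\}$. Three consecutive positions include at most one free position. If $t$ is not still, then $\{y_{t-1},y_t\}=\{p,q\}$, because a missing point would equal both $y_{t-2}$ and $y_{t+1}$.

We claim that $I(s,t)\neq\{0,2\}$ for every arc. If $s$ or $t$ is not free, the coordinates of $y_t-y_s$ are monotone, and the claim is clear. Otherwise $s=t-3$ and $\{y_{t-2},y_{t-1}\}=\{p,q\}$. If $I(s,t)=\{0,2\}$, then
$$\varphi(y_t)>\varphi(y_s)\ge\varphi(p),\qquad\psi(y_t)<\psi(y_s)\le\psi(q).$$
So coordinate 1 is minimal in none of $y_t-y_s$, $y_t-p$ and $y_t-q$. This contradicts the last assertion of Lemma 5.2(i), and proves the claim.

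By the claim, conformality amounts to equations of the form $\varphi(y'_s)=\varphi(y'_t)$ or $\psi(y'_s)=\psi(y'_t)$, each of which holds for $y$. Take as global unknowns the roots $\varphi,\psi$ of two points $p',q'$, and put $y'_t=p'$ or $y'_t=q'$ when $y_t=p$ or $y_t=q$, respectively. For each free $t$, take $\varphi(y'_t)$ and $\psi(y'_t)$ as unknowns. Identify the $\varphi$-unknowns at $s$ and $t$ whenever $(s,t)$ is an arc with $\varphi(y_s)=\varphi(y_t)$, and do the same for $\psi$. Then (i) holds. The local unknowns are the classes that contain no global unknown. Each of them occupies a progression $s,s+3,\dots,s'$ of free positions.

Suppose that $t$ is not still. The sets $I(t-2,t)$, $I(t-1,t+1)$ and $I(t-1,t)$ all contain 0 if $(y_{t-1},y_t)=(p,q)$, and all contain 2 if $(y_{t-1},y_t)=(q,p)$. Hence $\Delta'_t$ is zero or a root evaluated at $y'_{t+1}-y'_{t-2}$. A local unknown can thus occur in $\Delta'_t$ only if exactly one of $t-2$ and $t+1$ lies in its progression. This happens for at most two values of $t$, and (ii) follows.

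**Case 2.** *There are no such $p,q$.*

Then $Q$ is two-dimensional, since otherwise its endpoints would serve as $p,q$. So no point is tight for two opposite inequalities. Hence a point is tight for at most three inequalities, and two tight inequalities determine a vertex of $Q$.

Call $t$ *free* if $y_t$ is not a vertex of $Q$. Then $y_t$ is tight for at most one inequality. We obtain three facts.

- Three consecutive positions include at most one free position, because $1+1+3<6$.
- If $4\le t\le N-1$ and $t-1$ or $t$ is free, then $t$ is still. Indeed, at least two inequalities are tight at neither $y_{t-1}$ nor $y_t$, and these are tight at both $y_{t-2}$ and $y_{t+1}$.
- If $t$ is free, then $y_t$ lies on a side of $Q$, and if $t+3$ is also free, then $y_{t+3}$ lies on the same side. Indeed, for any two points of $Q$, some inequality is tight at neither.

For each of the at most six vertices $p$ of $Q$, take two non-parallel roots of a point $p'$ as global unknowns. Put $y'_t=p'$ when $y_t=p$. For each side, fix one of its ends $p$ and a root $\rho$ that is constant on it. Group the free positions into maximal progressions $s,s+3,\dots,s'$ on which $y_t$ is constant. On such a progression, let $y'_t$ be constant, with $\rho(y'_t)=\rho(p')$ for the data of its side. Take a root of $y'_t$ not parallel to $\rho$ as a new unknown $\theta$.

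Conformality holds automatically on an arc with two free ends. Indeed, either both ends are in the same progression, or the only roots vanishing on $y_t-y_s$ are $\pm\rho$. Every other conformality equation contains at most one unknown $\theta$, with coefficient $\pm1$. If $\theta$ occurs in such an equation, use it to express $\theta$ through the global unknowns. The remaining $\theta$ are the local unknowns. The remaining equations are bounded and involve only global unknowns, so there are $O(1)$ different ones. This gives (i).

Suppose that $t$ is not still. Then $t-1$ and $t$ are not free, and $t-2$ and $t+1$ are not in the same progression. Each of $y'_{t-2}$ and $y'_{t+1}$ enters $\Delta'_t$ through a difference of two of its coordinates. Hence the unknown of a progression $s,\dots,s'$ can occur only for $t=s-1$ and $t=s'+2$, with coefficient $\pm1$. This gives (ii). □

### 5.3. A small admissible triple

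**Lemma 5.5.** *Let $A$ have at most two nonzero entries in each column, each equal to $\pm1$. Let $\hat A$ be an integer matrix obtained from $A$ by adding at most $r$ columns and at most $r$ rows, where $r\ge1$. Suppose that $M\ge2$ bounds the dimensions of $\hat A$ and the absolute values of its entries. Then the kernel of $\hat A$ is spanned by integer vectors with entries at most $M^{O(r)}$ in absolute value.*

*Proof.* Let $B$ be a nonsingular square submatrix of $A$ of maximum order. It is well known that the entries of $B^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$ (see [4]). To see this, view the rows of $B$ as nodes and its columns as edges or half-edges. Each component is a tree with one additional edge or half-edge. A unit vector is then obtained with multipliers $\pm1$ along a path, followed by $\pm1$ on the half-edge or $\pm\frac12$ around the cycle.

Use the rows of $B$ to eliminate the variables of $B$ from $\hat Ax=0$. The other rows of $A$ then involve only the added columns. So the remaining system has rank at most $2r$, and its coefficients are half-integers of size $M^{O(1)}$. By Cramer's rule, its solutions are spanned by integer vectors of size $M^{O(r)}$. Doubling these vectors and substituting back proves the lemma. □

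*Proof of the upper bound in Theorem 1.1.* We set up a homogeneous linear system whose solutions yield admissible triples.

**The unknowns.** Take unknowns $\alpha'_v,\gamma'_v$ for every core node, where $\gamma_v=\beta_v-\alpha_v$, and put $\beta'_v=\alpha'_v+\gamma'_v$. Take an unknown $w'_e$ for each core edge outside the long threads. For each long thread, take

- the unknowns of Lemma 5.4,
- $w'_0,w'_1,w'_2,w'_N$,
- $\delta'_t$ for $1\le t<N$,
- $\sigma'(s,t)$ for each arc with $s\ge2$.

Replace by 0 every unknown $\alpha',\gamma',\delta',\sigma'$ whose unprimed counterpart is 0. This ensures condition (a).

**The equations of a long thread.** Impose the equations of Lemma 5.4, the equations
$$\alpha'_{t+1}-\alpha'_t=\operatorname{sign}(\alpha_{t+1}-\alpha_t)\,\delta'_t\qquad(1\le t<N),\tag{5.3}$$
and, for $4\le t\le N-1$, the primed form of (5.2):
$$\begin{aligned}&\Delta'_t+\sigma'(t-2,t+1)+\sigma'(t-1,t)+\gamma'_t\\&\qquad=\sigma'(t-2,t)+\sigma'(t-1,t+1)+[\alpha_{t-1}>\alpha_t]\,\delta'_{t-1}+[\alpha_{t+1}>\alpha_t]\,\delta'_t.\end{aligned}\tag{5.4}$$

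A solution determines the missing weights $w'_3,\dots,w'_{N-1}$ as follows. Define $L'$ by the primed form of (5.1), with $\max(\alpha_t,\alpha_{t+1})$ replaced by the value of $\alpha'$ at an end maximizing $\alpha$. By (5.3), this is well defined in case of a tie. The $y'_t$ are known modulo $\equiv$. Choose $y'_2$ with first coordinate 0, and then choose $y'_3,\dots,y'_N$ in turn so that
$$L'(s,t)=D'(s,t)-\sigma'(s,t)\tag{5.5}$$
holds for $t-s=1$, $s\ge2$. Next, define $w'_3,\dots,w'_{N-1}$ so that (5.5) holds for $t-s=2$, $s\ge2$. By (5.3),
$$L'(t-2,t)+L'(t-1,t+1)-L'(t-2,t+1)-L'(t-1,t)=[\alpha_{t-1}>\alpha_t]\delta'_{t-1}+[\alpha_{t+1}>\alpha_t]\delta'_t-\gamma'_t.$$
Comparison with (5.4) shows that (5.5) also holds for $t-s=3$, $s\ge2$. All the $w'_t$ and all coordinates of the $y'_t$ are linear forms in the unknowns, with integer coefficients of size $O(n)$.

**The equations for condition (b).** Consider an optimal configuration and a long thread. Let its omitted positions run from $i$ to $j$, and let $s\in\{2,3,4\}$ be the first of them that is at least 2. By Lemma 5.2(i), every arc of this path after $s$ has $\sigma=0$ and has $i$ in its set $I$. By (5.5), the stars on $v_{s+1},\dots,v_j$ therefore contribute the $i$th coordinate of $y'_j-y'_s$ to the primed value.

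There are at most 27 choices of $(i,j,s)$ for each thread. All other terms of the primed value belong to the $O(k)$ core nodes and edges that lie on short threads, at branch nodes, or within four positions of an end of a long thread. So the primed value of every optimal configuration is a sum of distinct members of one list of $O(k)$ linear forms. Condition (b) is thus expressed by $O(k)$ equations, with integer coefficients of size $n^{O(1)}$. We add these equations.

Every solution of the system now yields an admissible triple. The unprimed data form a solution, which yields $(w,\alpha,\beta)\neq0$.

**Simplification.** Consider an equation (5.4).

- Suppose that one of $\sigma(t-2,t+1)$, $\sigma(t-1,t)$, $\gamma_t$ is positive. The corresponding primed unknown occurs in no other equation (5.3) or (5.4). Eliminate it, together with this equation. The coefficients of the equations for (b) remain integers of size $n^{O(1)}$.
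- Suppose that all three are zero and $t$ is still. By Lemma 5.3, the left side of (5.2) is at most 0, while all terms on its right side are nonnegative. So all these terms vanish, and $\Delta_t=0$. Then (5.4) reads $\Delta'_t=0$, which follows from conformality by Lemma 5.3. Delete this equation.

In the remaining equations (5.4), $t$ is not still. We count the occurrences of the unknowns in these equations and in (5.3):

- each $\alpha'_t$ occurs in at most two equations (5.3);
- each $\delta'_t$ occurs in one equation (5.3) and in at most one equation (5.4);
- each $\sigma'(s,s+2)$ occurs in at most two equations (5.4), and so does each local unknown, by Lemma 5.4(ii).

All these coefficients are $\pm1$. The only other unknowns that occur are the $O(k)$ global ones. Besides (5.3) and (5.4), the system has $O(k)$ equations.

Lemma 5.5 therefore applies with $r=O(k)$ and $M=n^{O(1)}$. The solution space is spanned by integer vectors with entries $n^{O(k)}$, and at least one of them yields a nonzero triple. This triple is integer and admissible, and its entries are $n^{O(k)}$. By Lemma 5.1, $\|w\|_\infty\le n^{O(k)}$. □

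## 6. Conclusions

We have shown that the largest facet coefficient of the star forest polytope, over the connected graphs with $n$ nodes and cyclomatic number $k\ge1$, is $n^{\Theta(k)}$ for large $n$. The bounded coefficients found in [1] for trees and cycles can be lost when one edge is added to a tree. They remain polynomial when any fixed number of edges is added.

The constants in our two exponents do not match. For fixed $k$, the exponent of $n$ lies between $k$ and $Ck$, and its exact value remains open. In particular, we do not know whether graphs with overlapping cycles can give a larger exponent than cacti.
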